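\documentclass[11pt, a4paper]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}

\newcommand{\one}{\mathbf{1}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\join}{\operatorname{join}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\eps}{\varepsilon}
\newcommand{\case}[1]{\par\medskip\noindent{\sc #1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}
\numberwithin{equation}{section}

\begin{document}

\title{The Hegselmann-Krause dynamics for equally spaced agents with any spacing above one half}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the Hegselmann-Krause dynamics, with confidence bound $1$, for $n$ opinions on the real line with constant spacing $d$. Hegarty and Wedin proved that for $d=1$ the evolution is periodic and freezes in time $5n/6+O(1)$. We treat every $d\in(1/2,1]$. Groups of three, four or five agents break off from both ends until boundedly many agents are left, and the freezing time is at most $n+O(1)$, uniformly in $d$. This proves a conjecture of Hegarty and Wedin in that range. Apart from ten values of $d$, the freezing time is $cn+O_d(\log n)$, where the dependence of $c$ on $d$ is described by five devil's staircases and ten jumps, and every value in $[1/2,1]$ is taken. Outside a set of spacings of Hausdorff dimension zero the error is $O_d(1)$, but the logarithm cannot be removed in general. The evolution of the semi-infinite configuration is ultimately periodic exactly when $c$ is rational. It is therefore aperiodic for uncountably many $d$, which answers a question of the same authors in the negative.
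\end{abstract}

\maketitle

\section{Introduction}\label{sect:intro}

In the Hegselmann-Krause (HK) model \cite{HK}, each of $n$ agents holds a real opinion and repeatedly replaces it by the average of the opinions that lie close to it. If $x_t(1)\le\dots\le x_t(n)$ are the opinions at time $t$ and $r>0$ is the confidence bound, then
\begin{equation}\label{eq:update}
x_{t+1}(i)=\frac{1}{|\mathcal N_t(i)|}\sum_{j\in\mathcal N_t(i)}x_t(j),\qquad \mathcal N_t(i)=\{j:|x_t(j)-x_t(i)|\le r\}.
\end{equation}
The \emph{receptivity graph} joins two agents when their opinions differ by at most $r$. A \emph{cluster} is a maximal set of agents with the same opinion. The system is \emph{frozen} when every component of the graph is a cluster, and from then on nothing moves.

Every configuration freezes in $O(n^3)$ steps \cite{BBCN}. A quadratic lower bound was given in \cite{WH}, and Ye and Goel \cite{YG} have recently found configurations that need $\Omega(n^3)$ steps. These slow examples contain large clusters from the start.

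The configuration $\mathcal E_{n,d}$ of $n$ agents with constant spacing $d$ and confidence bound $1$ is expected to freeze much sooner. Let $T(n,d)$ be its freezing time, and let $\mathcal E_{\infty,d}$ be the semi-infinite configuration with the same spacing. Hegarty and Wedin \cite{HW} proved that for $d=1$ three agents leave each end at every fifth step, and they determined $T(n,1)=5n/6+O(1)$ exactly. Their argument extends to $d$ close to $1$. They also found an interval of spacings a little above $0.8$ on which four agents leave at every eighth step, so that $T(n,d)=n+O(1)$. They conjectured that $T(n,d)\le n+O(1)$ for all $d$, and asked whether the evolution of $\mathcal E_{\infty,d}$ is always ultimately periodic \cite[Questions 3.4 and 3.7]{HW}.\footnote{Numbered references to \cite{HW}, and our comments on it, concern the arXiv version.} Periodicity is also a subject of the thesis \cite{DEJK}. Kurz \cite{Ku} studies freezing times for small $n$, and Wedin \cite{W} studies equally spaced agents on an interval of fixed length. We know of no later result that determines the growth of $T(n,d)$ for further fixed values of $d$.

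Our main result covers all spacings for which the initial graph is a path. When $\mathcal E_{\infty,d}$ disconnects for the $k$th time, let $M_k$ be the number of agents that break off, and let $L_k$ be the time elapsed since the previous disconnection, or since the start if $k=1$. The thresholds are simpler in terms of $r=1/d$ than in terms of $d$.

\begin{theorem}\label{thm:main}
There are an absolute constant $C_0$, a function $c:[1,2)\to[\frac12,1]$, and a relatively closed set $Z\subset[1,2)$ of Hausdorff dimension zero, such that the following hold for every $d\in(\frac12,1]$, with $r=1/d$.
\par (i) In $\mathcal E_{n,d}$, at intervals of between $3$ and $9$ time steps, a group of $3$, $4$ or $5$ agents disconnects from each end and collapses to a cluster at the next step. This goes on until at most $C_0$ agents remain in the middle. Moreover,
\[ n/2-C_0\le T(n,d)\le n+C_0 . \]
\par (ii) $\mathcal E_{\infty,d}$ disconnects infinitely often, and
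\[ \lim_{k\to\infty}\frac{L_1+\dots+L_k}{2(M_1+\dots+M_k)}=c(r). \]
The function $c$ behaves as shown in Table \ref{tab:c}, with ten jumps $r_1,\dots,r_{10}$, and it is locally constant outside $Z$. The sequence $(L_k,M_k)$ is ultimately periodic if and only if $c(r)$ is rational.
\par (iii) If $r\notin\{r_1,\dots,r_{10}\}$, then $T(n,d)=c(r)\,n+O_d(\log n)$.
\par (iv) If $r\notin Z$, then both ends of $\mathcal E_{n,d}$ follow the sequence $(L_k,M_k)$ until $O_d(1)$ agents remain, and $T(n,d)=c(r)\,n+O_d(1)$.
\end{theorem}

\begin{table}[ht]
\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{|c|l|l||c|l|l|}\hline
$r$ & $c(r)$ & right endpoint & $r$ & $c(r)$ & right endpoint\\ \hline\hline
$[1,1.15]$ & $5/6\searrow2/3$ & & $[r_5,r_6)$ & $5/8$ & $r_6\approx1.564$\\
$[1.15,r_1)$ & $2/3\nearrow13/14$ & $r_1\approx1.18727$ & $[r_6,r_7)$ & $1/2\nearrow7/10$ & $r_7\approx1.826$\\
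$[r_1,r_2)$ & $25/28$ & $r_2\approx1.18729$ & $[r_7,r_8)$ & $3/5$ & $r_8=11/6$\\
$[r_2,r_3)$ & $6/7\nearrow1$ & $r_3=5/4$ & $[r_8,r_9)$ & $7/10$ & $r_9\approx1.836$\\
$[r_3,r_4)$ & $1/2\nearrow7/8$ & $r_4\approx1.346$ & $[r_9,r_{10})$ & $3/5$ & $r_{10}\approx1.890$\\
$[r_4,r_5)$ & $3/4$ & $r_5\approx1.468$ & $[r_{10},2)$ & $1/2$ & \\ \hline
\end{tabular}
\end{center}
\caption{The function $c$. An arrow means that $c$ is continuous and weakly monotone on the interval and attains both of the values shown. The decimals for the $r_i$ are correct to within two units in the last place.}\label{tab:c}
\end{table}

\begin{rem}
Each arrow in Table \ref{tab:c} is a devil's staircase, since $c$ is locally constant outside a null set. Two of the staircases together cover $[\frac12,1]$. Hence every number in $[\frac12,1]$ equals $\lim_n T(n,d)/n$ for some $d$, and for uncountably many $d$ the evolution of $\mathcal E_{\infty,d}$ is not ultimately periodic. Part (i) proves the conjectured bound for $d>1/2$. At the ten jumps we give no asymptotic formula for $T(n,d)$, and we prove nothing for $d\le1/2$.
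\end{rem}

From \cite{HW} we take the use of gaps instead of opinions, the description of the motion between two disconnections by a matrix, and the comparison with a semi-infinite system. Staircases with an exceptional set of dimension zero are well known for contracted rotations of an interval \cite{Bu, LN, JO}, and that theory is the model for our result. It does not apply directly, because our states lie in an infinite-dimensional space. The main task is to find an ordering of the states that can replace the ordering of the interval. The conclusions then follow by standard arguments about balanced words \cite[Chapter 2]{Lo}.

Theorem \ref{thm:main} is proved in Section \ref{sect:pf}. In Section \ref{sect:sharp} we show that the law $5n/6+O(1)$ extends from $d=1$ down to a critical spacing, and that the logarithm in (iii) is needed at that spacing.

\section{Proof of Theorem \ref{thm:main}}\label{sect:pf}

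We rescale so that the spacing is $1$ and the confidence bound is $r\in[1,2)$. We begin with the semi-infinite system and its gaps $y(i)=x(i+1)-x(i)$. Write $\one=(1,1,\dots)$, let $e_i$ be the unit vectors, and put $(S_my)(i)=y(i+m)$ and $(Ky)(i)=\frac13(y(i-1)+y(i)+y(i+1))$.

For $m\ge2$, let $\Gamma_m$ be the path on $1,2,\dots$ together with all edges inside $\{1,\dots,m\}$. Thus $\Gamma_2$ is the path. If the graph is $\Gamma_m$, then \eqref{eq:update} becomes $y'=X_my$, where, with $\Sigma=\sum_{j\le m}j\,y(j)$,
\begin{equation}\label{eq:X}
y'(m-1)=\frac{\Sigma}{m(m+1)},\qquad y'(m)=\frac{\Sigma}{m+1}+\frac{y(m+1)-y(m)}{3},
\end{equation}
while $y'(i)=0$ for $i<m-1$ and $y'(i)=(Ky)(i)$ for $i>m$. The matrix $X_m$ is non-negative, and $S_mX_m=S_mK$. It acts on a row vector $\psi$ as follows. With $\mu=\frac{\psi(m-1)}{m(m+1)}+\frac{\psi(m)}{m+1}$,
\begin{equation}\label{eq:row}
(\psi X_m)(j)=j\mu\ \ (j<m),\qquad(\psi X_m)(m)=m\mu+\frac{\psi(m+1)-\psi(m)}3,
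\end{equation}
and $(\psi X_m)(j)=(\psi K)(j)$ for $j>m$. We write $A,B,C,D$ for $X_2,X_3,X_4,X_5$.

\begin{lemma}\label{lem:graph}
Suppose the graph is $\Gamma_m$. After one step, one of three things happens.
\par (a) If $y'(m)>r$, the graph splits into a complete graph on $\{1,\dots,m\}$ and a path. This is impossible for $m=2$.
\par (b) If $y'(m-1)+y'(m)\le r$, the graph becomes $\Gamma_{m+1}$.
\par (c) Otherwise the graph remains $\Gamma_m$.
\end{lemma}

\begin{proof}
The first $m-1$ agents now agree. We have $\Sigma=\sum_{i\le m}(x(m+1)-x(i))\le(2m-1)r$, so $y'(m-1)\le r$. For $i>m$, and also for $i=m=2$, the gap $y'(i)$ is an average of old gaps and so is at most $r$. For $i\ge m$ we have $x'(i)\le\frac13(x(i-1)+x(i)+x(i+1))$, with equality when $i>m$. Hence $x'(i+2)-x'(i)$ is at least the average of $x(j+2)-x(j)$ over $j=i-1,i,i+1$, and each of these exceeds $r$. So the only undecided edges are those from $m+1$ to $m$ and from $m+1$ to the first $m-1$ agents.
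\end{proof}

In case (a) the first $m$ agents form a cluster one step later. They never meet the others again, since each component stays within its own convex hull. We discard them and start afresh with the gaps $S_my'$. The period from one such start to the next is a \emph{round}, and the gap vector at the start of a round is a \emph{state}.

Words in $A,B,C,D$ are read in chronological order, and $X_w$ denotes the corresponding product, so that $X_{AB}=BA$. If $w$ ends in $X_m$, define the \emph{tests}
\[ \cut_w(y)=(X_wy)(m),\qquad\join_w(y)=(X_wy)(m-1)+(X_wy)(m). \]
These are non-negative linear functionals. A cut \emph{fires} if it exceeds $r$, and a join fires if it is at most $r$. After each step we perform the cut (if $m\ge3$) and then, if it has not fired, the join. By Lemma \ref{lem:graph}, the outcomes determine the round.

Table \ref{tab:one} lists the words that will occur. Fourteen of them can form a whole round, and we number these \emph{types} $0,\dots,13$, extending the numbering in \cite[Table 1]{HW}. A round of type $j$ with word $w$ takes $L$ steps, removes $M$ agents, and acts by $T_j=S_MX_w$. We often represent a state by $u=y-\one$, and then the round acts by
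\[ u\mapsto b_j+T_ju,\qquad b_j=T_j\one-\one . \]
A state that results from a round of type $j$ is a \emph{$j$-state}. All decimals describing explicit vectors and functionals below are roundings of rational numbers obtained from \eqref{eq:X} and \eqref{eq:row}.

\begin{table}[ht]
\begin{center}\footnotesize
\begin{tabular}{|l|c|l|}\hline
$w$ & type & $X_w\one$, from coordinate $m-1$ onwards (later coordinates equal $1$)\\ \hline\hline
$A$ & & 0.5, 1\\
$A^2$ & & 0.416667, 0.833333\\
$A^3$ & & 0.347222, 0.75, 0.944444\\
$A^4$ & & 0.307870, 0.680556, 0.898148, 0.981481\\
$A^4B$ & 0 & 0.363619, 1.118634, 0.959877, 0.993827\\ \hline
$A^3B$ & 1 & 0.390046, 1.188657, 0.981481\\
$A^3B^2$ & & 0.362172, 1.017458, 1.056713, 0.993827\\
$A^3B^3$ & & 0.314726, 0.957264, 1.022666, 1.016847, 0.997942\\
$A^3B^4$ & & 0.291770, 0.897112, 0.998926, 1.012485, 1.004930, 0.999314\\
$A^3B^5$ & & 0.272906, 0.852657, 0.969508, 1.005447, 1.005576, 1.001415, 0.999771\\
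$A^3B^5C$ & 2 & 0.349091, 1.408343, 0.993510, 1.004146, 1.002254, 1.000395, 0.999924\\
$A^3B^4C$ & 3 & 0.363529, 1.458636, 1.005447, 1.005576, 1.001415, 0.999771\\ \hline
$A^2B$ & 4 & 0.423611, 1.270833\\
$A^2B^2$ & & 0.388310, 1.074653, 1.090278\\
$A^2B^3$ & & 0.333382, 1.005353, 1.054977, 1.030093\\
$A^2B^4$ & & 0.306902, 0.937247, 1.030141, 1.028356, 1.010031\\
$A^2B^4C$ & 5 & 0.377305, 1.508627, 1.022843, 1.012796, 1.003344\\
$A^2B^3C$ & 6 & 0.395136, 1.572251, 1.028356, 1.010031\\
$A^2B^2C$ & 7 & 0.418084, 1.642245, 1.030093\\ \hline
$AB$ & & 0.458333, 1.375\\
$AB^2$ & & 0.420139, 1.135417, 1.125\\
$AB^3$ & & 0.353877, 1.058160, 1.086806, 1.041667\\
$AB^3C$ & 8 & 0.411473, 1.630845, 1.042824, 1.013889\\
$AB^2C$ & 9 & 0.437326, 1.707639, 1.041667\\
$AB^2C^2$ & & 0.407127, 1.406516, 1.249769, 1.013889\\
$AB^2C^3$ & & 0.342372, 1.317240, 1.223391, 1.087886, 1.004630\\
$AB^2C^3D$ & 10 & 0.413768, 2.023670, 1.105302, 1.030838, 1.001543\\
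$AB^2C^2D$ & 11 & 0.436543, 2.104088, 1.087886, 1.004630\\ \hline
$ABC$ & & 0.452083, 1.808333\\
$ABC^2$ & & 0.429479, 1.448472, 1.269444\\
$ABC^3$ & & 0.354116, 1.356789, 1.239306, 1.089815\\
$ABC^3D$ & 12 & 0.422868, 2.064509, 1.109707, 1.029938\\
$ABC^2D$ & 13 & 0.447652, 2.148443, 1.089815\\ \hline
\end{tabular}
\end{center}
\caption{The evolution of $\one$. In each row the second number is $\cut_w(\one)$ and the first two add up to $\join_w(\one)$. For a type $j$, the numbers from the third onwards give $\one+b_j$.}\label{tab:one}
\end{table}

For example, let $r=1.189$. Starting from $\one$, the join first fires after $A^3$. The cut after $A^3B$ narrowly fails, and the round turns out to have type $3$. This enlarges the leading gaps by about half a percent. That is enough for the same cut to fire in the next round, which therefore has type $1$ and shrinks the first gap again. We will see that the two types alternate for ever. The staircases arise when such an overshoot takes several rounds to wear off.

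To handle finite and infinite systems together, we allow small errors in the tests. An \emph{$\eps$-orbit} at $r$ is a sequence of rounds and states, starting from $\one$, in which each test is compared with its own threshold in $[r-\eps,r+\eps]$. We always assume $\eps\le\eps_0=10^{-9}$. The $0$-orbit is the \emph{true} orbit. Call $r$ \emph{stable} if, for some $\eps>0$, all $\eps$-orbits at $r$ have the same sequence $(L_k,M_k)$, and let $Z$ be the set of unstable $r$. Stability is an open condition, and the true sequence $(L_k,M_k)$ is locally constant outside $Z$.

The proof has four steps.

\case{Step 1:} Show that only the fourteen types occur in an $\eps$-orbit.
\case{Step 2:} Show that a finite system follows an $\eps$-orbit, with errors exponentially small in the number of remaining agents.
\case{Step 3:} Analyse the five intervals of $r$ that contain staircases.
\case{Step 4:} Analyse the remaining intervals, which contain the jumps.

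\medskip
For Step 1 we use the norm $\|u\|=\sum_i2^{i-1}|u(i)|$, and the dual norm $\|\phi\|=\sup_i2^{1-i}|\phi(i)|$ on row vectors.

\begin{lemma}\label{lem:norm}
For each type $j$ we have $\|T_j\|\le\kappa_j:=(7/6)^L2^{-M}$.
\end{lemma}

\begin{proof}
Let $g=(1,2,4,\dots)$, so that $\|T_j\|=\|gT_j\|$. We have $gS_M\le2^{-M}g$. We claim that after $k$ further factors the row vector is at most $(7/6)^k2^{-M}g$. By \eqref{eq:row}, the inductive step is automatic for the first factor, which acts as $K$, for every factor $A$, and for the coordinates beyond $m$ in a factor $X_m$. This settles $M=3$. We list upper bounds for the remaining coordinates, multiplied by $3^k$; they have to be at most $(7/2)^k2^{-M}g$.

For $M=4$, five successive factors $B$ give $(0,0,1)$, $(0.8,1.5,5.3)$, $(4.4,8.7,23.7)$, $(20,40,97)$ and $(83,165,374)$. For $M=5$, three successive factors $C$ give $(0,0,0,1)$, $(0.6,1.2,1.8,5.4)$ and $(3.6,7.1,10.6,24.7)$. Two factors $B$ then give $(1.7,3.3,8.6)$ and $(7.3,14.5,36.4)$ after $C^2$, or $(9.7,19.4,43.1)$ and $(38,75,164)$ after $C^3$. All are within the bound.
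\end{proof}

Table \ref{tab:types} collects the constants. Table \ref{tab:tests} gives the tests for which we need more than the value at $\one$. Two of these are denoted by $\alpha=\cut_{A^3B}$ and $\beta=\join_{A^3B^4}$.

\begin{table}[ht]
\begin{center}\small
\begin{tabular}{|c|c|c|c||c|c|c|c|}\hline
$j$ & $(L,M)$ & $\|b_j\|\le$ & $\kappa_j\le$ & $j$ & $(L,M)$ & $\|b_j\|\le$ & $\kappa_j\le$\\ \hline\hline
0 & (5,3) & 0.0525 & 0.2702 & 7 & (5,4) & 0.0301 & 0.1351\\
1 & (4,3) & 0.0186 & 0.2316 & 8 & (5,4) & 0.0707 & 0.1351\\
2 & (9,4) & 0.0282 & 0.2503 & 9 & (4,4) & 0.0417 & 0.1158\\
3 & (8,4) & 0.0241 & 0.2146 & 10 & (7,5) & 0.1732 & 0.0920\\
4 & (3,3) & 0 & 0.1985 & 11 & (6,5) & 0.0972 & 0.0789\\
5 & (7,4) & 0.0619 & 0.1839 & 12 & (6,5) & 0.1696 & 0.0789\\
6 & (6,4) & 0.0485 & 0.1577 & 13 & (5,5) & 0.0899 & 0.0676\\ \hline
\end{tabular}
\end{center}
\caption{The fourteen types of round.}\label{tab:types}
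\end{table}

\begin{table}[ht]
\begin{center}\footnotesize
\begin{tabular}{|l|ccccc|c|}\hline
$\phi$ & $\phi(1)$ & $\phi(2)$ & $\phi(3)$ & $\phi(4)$ & $\phi(5)$ & $\|\phi\|\le$\\ \hline\hline
$\join_A$ & 0.5 & 0.66667 & 0.33333 & 0 & 0 & 0.5\\
$\join_{A^2}$ & 0.30556 & 0.5 & 0.33333 & 0.11111 & 0 & 0.306\\
$\join_{A^3}$ & 0.21759 & 0.37963 & 0.31481 & 0.14815 & 0.03704 & 0.218\\
$\alpha$ & 0.14005 & 0.28472 & 0.31636 & 0.24383 & 0.13889 & 0.143\\
$\beta$ & 0.09837 & 0.21584 & 0.26805 & 0.24980 & 0.18287 & 0.108\\
$\cut_{A^2B}$ & 0.16435 & 0.33796 & 0.35185 & 0.25926 & 0.12037 & 0.169\\
$\join_{A^2B^2}$ & 0.16667 & 0.34568 & 0.39506 & 0.30864 & 0.17284 & 0.173\\
$\join_{A^2B^3}$ & 0.13349 & 0.28447 & 0.33951 & 0.28807 & 0.18210 & 0.143\\
$\join_{A^2B^4}$ & 0.11053 & 0.23984 & 0.29715 & 0.26715 & 0.18510 & 0.120\\
$\join_{AB}$ & 0.27778 & 0.55556 & 0.55556 & 0.33333 & 0.11111 & 0.278\\
$\join_{AB^2}$ & 0.18519 & 0.40741 & 0.44444 & 0.33333 & 0.14815 & 0.204\\
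$\cut_{AB^2C}$ & 0.13079 & 0.30957 & 0.39491 & 0.38410 & 0.27346 & 0.155\\
$\join_{AB^2C^2}$ & 0.12377 & 0.29516 & 0.39024 & 0.39786 & 0.30945 & 0.148\\
$\join_{AB^2C^3}$ & 0.10228 & 0.24635 & 0.33223 & 0.35157 & 0.29007 & 0.124\\
$\cut_{ABC}$ & 0.15278 & 0.35185 & 0.44630 & 0.41296 & 0.28148 & 0.176\\
$\join_{ABC^2}$ & 0.13050 & 0.31983 & 0.42519 & 0.43376 & 0.31991 & 0.160\\
$\join_{ABC^3}$ & 0.10700 & 0.26351 & 0.35846 & 0.38038 & 0.30350 & 0.132\\ \hline
\end{tabular}
\end{center}
\caption{Coefficients of tests. From the fifth onwards the coefficients are non-increasing.}\label{tab:tests}
\end{table}

We will also use the following explicit data. Row $i$ of $81T_1$ has the entries $1,4,10,16,19,16,10,4,1$ in columns $i-1,\dots,i+7$, except that row $1$ starts with $3.5$ in column $1$. We have $b_1=-e_1/54$ and, in units of $10^{-6}$,
\begin{equation}\label{eq:data}
\begin{aligned}
b_2&\approx(-6489.8,\,4145.9,\,2254.1,\,395.33,\,-76.21),\\
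b_3&\approx(5446.8,\,5576.3,\,1414.6,\,-228.62),\\
T_2e_1&\approx(34979.1,\,18688.3,\,7543.4,\,2227.5,\,431.84,\,50.81),\\
T_3e_1&\approx(34577.8,\,16100.1,\,5386.9,\,1143.1,\,152.42).
\end{aligned}
\end{equation}
The functional $\chi=\beta T_1$ has norm at most $0.0156$, and
\begin{equation}\label{eq:chi}
\chi\approx10^{-3}(6.9152,\,26.1124,\,62.3989,\,113.3954,\,164.1890,\dots).
\end{equation}

\begin{proposition}\label{prop:types}
In an $\eps$-orbit, the types of the rounds and the states $u$ satisfy the following restrictions.
\begin{center}\small
\begin{tabular}{|c|c|c|c|c|c|c|}\hline
$r$ & $[1,1.15]$ & $[1.15,1.2]$ & $[1.2,1.26]$ & $[1.26,1.4]$ & $[1.4,1.7]$ & $[1.7,2)$\\ \hline
types & $0,1$ & $1,2,3$ & $3,4$ & $4,5,6$ & $6,\dots,9$ & $9,\dots,13$\\
$\|u\|\le R=$ & $0.072$ & $0.0377$ & $0.0307$ & $0.076$ & $0.082$ & $0.191$\\
sign & $u\le0$ & & & $u\ge0$ & $u\ge0$ & $u\ge0$\\ \hline
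\end{tabular}
\end{center}
Moreover, every round of type $2$ is followed by one of type $1$.
\end{proposition}

\begin{proof}
We use induction on the rounds. The bounds on $u$ are preserved by the listed types, because $\|b_j\|+\kappa_jR\le R$ and the $b_j$ have the stated signs. It remains to identify the next round. A test $\phi$ satisfies
\begin{equation}\label{eq:crude}
(\inf y)\,\phi(\one)\le\phi(y)\le(\sup y)\,\phi(\one).
\end{equation}
It also satisfies $|\phi(y)-\phi(\one)|\le\|\phi\|R$, and for a $j$-state
\begin{equation}\label{eq:fine}
\|u-b_j\|\le\kappa_jR,\qquad|\phi(y)-\phi(\one+b_j)|\le\|\phi\|\kappa_jR .
\end{equation}
Every test not mentioned below is decided by \eqref{eq:crude} and Table \ref{tab:one}. All the margins exceed $2\eps_0$.

\case{Case 1:} $r\le1.15$. Here $0.928\le y\le1$. If $\join_{A^3}$ fires, then $\alpha>1.17$ gives type $1$. If not, then $r<1.098$ and $\join_{A^4}$ fires. Since $\cut_{A^4B}=\alpha A$ has norm at most $0.167$, it exceeds $1.106$, and we get type $0$.

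\case{Case 2:} $1.15\le r\le1.2$. Here $0.962\le y\le1.038$, and the first join to fire is $\join_{A^3}$. If $\alpha$ fires, we get type $1$. If not, then $r>1.18$. We then get type $3$ if $\beta$ fires, and otherwise type $2$, because $\join_{A^3B^5}<1.17$.

We record sharper bounds for this range. The values of $(\alpha,\beta)$ are $(1.186064,1.187061)$ at $\one+b_1$ and $(1.191400,1.190944)$ at $\one+b_3$. Also $\alpha(\one+b_2)\approx1.189728$ and $\|\beta-\alpha\|\le0.042$. A $1$-state has the form $b_1+T_1u'$, where $u'=0$ or $\|u'-b_j\|\le0.00944$ for some $j\in\{1,2,3\}$. For $j=1,2,3$, in units of $10^{-6}$, we have $\alpha T_1b_j\approx-177,\,309,\,332$ and $\chi b_j\approx-128,\,236,\,246$. Hence
\begin{equation}\label{eq:ab}
\begin{aligned}
&\text{$1$-states:} && \alpha<1.18671,\quad1.18678<\beta<1.18746,\\
&\text{$2$-states:} && \alpha>1.1883,\\
&\text{$3$-states:} && \alpha>1.1902,\quad\beta<\alpha-10^{-4}.
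\end{aligned}
\end{equation}
So type $2$ never follows type $3$. If it comes first, then $r<1.1889<\alpha(\one+b_2)$. If it follows type $1$, then $r<1.1875$. In both situations the next round has type $1$. By induction, type $2$ occurs in no other situation.

\case{Case 3:} $1.2\le r\le1.26$. Suppose $y=\one$. If $\join_{A^2}=5/4$ fires, we get type $4$ and return to $\one$. Otherwise $r<5/4+\eps$, and we get type $3$. A $3$-state has $y\ge0.993$, $\join_{A^2}>1.2528$ and $\alpha,\beta<1.194$. So all later rounds have type $3$.

\case{Case 4:} $1.26\le r\le1.4$. Here $1\le y\le1.044$. The test $\join_{A^2}$ fires. This is clear if $y=\one$. Otherwise $\cut_{A^2B}$ has failed at some earlier time, so $r>1.2708$, whereas \eqref{eq:fine} gives $\join_{A^2}<1.2692$. If $\cut_{A^2B}$ fires, we get type $4$. If not, we get type $6$ if $\join_{A^2B^3}$ fires, and otherwise type $5$, because $\join_{A^2B^4}<1.254$.

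\case{Case 5:} $1.4\le r\le1.7$. Here $1\le y\le1.056$. If $\join_A$ fails, then $r<1.542$. We then get type $7$ if $\join_{A^2B^2}$ fires, and otherwise type $6$, because $\join_{A^2B^3}<1.351$. If $\join_A$ fires, then $r>1.499$. We then get type $9$ if $\join_{AB^2}$ fires. Otherwise $r<1.573$, and $\join_{AB^3}<1.492$ gives type $8$.

\case{Case 6:} $1.7\le r<2$. Here $1\le y\le1.125$, and $\join_A$ fires. Suppose $\join_{AB}$ fails. Then $\join_{AB^2}<1.6$ fires, and we get type $9$ if $\cut_{AB^2C}$ fires. If it does not, we get type $11$ if $\join_{AB^2C^2}$ fires, and otherwise type $10$, because $\join_{AB^2C^3}<1.684$.

Now suppose $\join_{AB}$ fires, so $r>1.833$. Only the coordinates $i\ge4$ of $u$ have a larger coefficient in $\cut_{ABC}$ than in $\join_{AB}$. Thus $\cut_{ABC}-\join_{AB}\le-0.025+0.42R/8<-0.01$, and this cut fails. We get type $13$ if $\join_{ABC^2}$ fires, and otherwise type $12$, because $\join_{ABC^3}<1.74$.
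\end{proof}

The bound $|\phi(y)-\phi(\one)|\le\|\phi\|R$ and the signs of $u$ also give the following necessary conditions:
\begin{equation}\label{eq:ranges}
\begin{gathered}
\text{type 4: }r<1.284,\qquad\text{type 6: }1.338<r<1.478,\qquad\text{type 7: }r<1.542,\\
\text{type 8: }r>1.499,\qquad\text{type 9: }1.555<r<1.738,\\
\text{type 11: }r>1.813,\qquad\text{types 12 and 13: }r>1.833.
\end{gathered}
\end{equation}

We turn to Step 2. A finite system stays symmetric about its midpoint. The proof of Lemma \ref{lem:graph} is local, so it applies at both ends while enough agents remain.

\begin{proposition}\label{prop:finite}
There are absolute constants $N_0$ and $C_1$ with the following property. As long as at least $N_0$ agents remain in the middle of $\mathcal E_{n,d}$, the rounds at its ends form the beginning of an $\eps_0$-orbit. In a round that starts with $N$ agents, the thresholds lie within $C_12^{-N/2}$ of $r$.
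\end{proposition}

\begin{proof}
At the start of a round, let $\hat y$ be the vector of the $N-1$ actual gaps, and let $y$ be the state of the $\eps_0$-orbit constructed so far. Put $\tilde y(i)=y(\min(i,N-i))$. Suppose that $e^{-\eta}\tilde y\le\hat y\le e^{\eta}\tilde y$. Initially this holds with $\eta=0$.

Each test $\phi$ arising from Table \ref{tab:one} is non-negative and involves at most $14$ coordinates. Comparing $\phi(\hat y)$ with $r$ is the same as comparing $\phi(y)$ with $r\phi(y)/\phi(\hat y)=r+O(\eta)$. So if $\eta$ is small enough, Proposition \ref{prop:types} applies and the round has one of the fourteen types, say $j$.

The round acts on $\hat y$ by a non-negative matrix that commutes with reflection. The first half of its rows are rows of $T_j$, and these involve only columns up to $N/2+9$. On those columns $\tilde y$ and $y$ differ by $O(2^{-N/2})$, since $\|y-\one\|\le0.2$. All states are at least $0.8$ in each coordinate. Hence the hypothesis holds at the next round with $\eta+O(2^{-N/2})$ in place of $\eta$. Summing a geometric series gives $\eta=O(2^{-N/2})$ at every round, which is small enough when $N\ge N_0$.
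\end{proof}

We now come to Step 3. A \emph{block} is a short sequence of rounds, written $\langle j,j',\dots\rangle$ in chronological order. On each of the five intervals below, Proposition \ref{prop:types}, \eqref{eq:ab} and \eqref{eq:ranges} show that an $\eps$-orbit consists of two blocks $F$ and $G$. The next block is $F$ if the functional $\phi$ exceeds its threshold at the current state, and $G$ otherwise. On $J_2$ the blocks begin after an initial round of type $1$.
\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{|l|c|c|c|c|}\hline
interval & $F$ & $G$ & $\phi$ & $c$, if $G$ has frequency $\rho$\\ \hline\hline
$J_1=[1,1.15]$ & $\langle0\rangle$ & $\langle1\rangle$ & $\join_{A^3}$ & $(5-\rho)/6$\\
$J_2=[1.15,1.18675]$ & $\langle1\rangle$ & $\langle2,1\rangle$ & $\alpha$ & $(4+9\rho)/(6+8\rho)$\\
$J_3=[1.19,1.2]$ & $\langle3,1\rangle$ & $\langle3\rangle$ & $\alpha T_3$ & $(6-2\rho)/(7-3\rho)$\\
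$J_4=[1.26,1.3]$ & $\langle4\rangle$ & $\langle5\rangle$ & $\cut_{A^2B}$ & $(3+4\rho)/(6+2\rho)$\\
$J_5=[1.7,1.8]$ & $\langle9\rangle$ & $\langle10\rangle$ & $\cut_{AB^2C}$ & $(4+3\rho)/(8+2\rho)$\\ \hline
\end{tabular}
\end{center}
At the left endpoint of each interval all blocks are $F$, and at the right endpoint all are $G$. For a word $w$ in $F$ and $G$, let $T_w$ be the corresponding product of the $T_j$.

The key fact is that a state produced by $G$ is larger than a state produced by $F$, as measured by the later tests $\phi T_w$. The coordinatewise order is not suitable for this. We need to know that the coefficients of $\phi T_w$ do not grow too quickly.

Fix $\Lambda\ge3$ and put $s=(\Lambda^2-1)/(\Lambda^2+\Lambda+1)$. For $a\ge0$, let $\Phi(a)$ be the cone of finitely supported row vectors $\psi\ge0$ such that
\[ \frac{\psi(i)}{(i-a)\Lambda^i}\quad\text{is non-increasing over the integers }i>a . \]
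These cones increase with $a$. The tests $\join_{A^3}$, $\alpha$, $\cut_{A^2B}$ and $\cut_{AB^2C}$ lie in $\Phi(0)$, since the ratios of their consecutive coefficients are less than $3$.

\begin{lemma}\label{lem:cone}
If $\psi\in\Phi(a)$ and type $j$ has parameters $(L,M)$, then $\psi T_j\in\Phi(\max(0,\,a+M-Ls))$.
\end{lemma}

\begin{proof}
Clearly $\psi S_M\in\Phi(a+M)$. The first factor after $S_M$ acts as $K$. So it is enough to show that $K,A,B,C$ map $\Phi(a)$ into $\Phi(a-s)$ when $a\ge s$. For $i\in\mathbb Z$ put $h(i)=(i-a)\Lambda^i$, and let $h_+$ and $h_-$ be its positive and negative parts. Then $H=hK$ is a positive multiple of $(i-a+s)\Lambda^i$. For $i>a-s$ we must bound the ratio of coordinates $i+1$ and $i$ of the image by
\[ \varrho_i=H(i+1)/H(i)\ge\Lambda(i+1)/i . \]

Consider $K$ first. The cone $\Phi(a)$ is generated by the $e_l$ with $l\le a$ and by the truncations $h^{p}$ of $h_+$ to $i\le p$. On the range $i>a-s$, which is contained in $i>a-1$, the sequence $e_lK$ is non-increasing. On the same range
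\[ \frac{h^{p}K}{H}=\frac{h^{p}K}{h_+K}\left(1+\frac{h_-K}{H}\right). \]
The first factor is $1$ for $i<p$, decreases at $p$ and at $p+1$, and then vanishes. The second is non-increasing, because $h_-(i+1)=0$ on this range and $H$ increases. This settles $K$.

For $X_m$, formula \eqref{eq:row} reduces the cases $i>m$ and $i=m=2$ to $K$. For $i<m-1$ the ratio is $(i+1)/i$. Three cases remain.

Let $i=m-1$ with $m\ge3$. Then $m>a$, so $\psi(m+1)\le\varrho\,\psi(m)$, where $\varrho=h(m+1)/h(m)$ satisfies $3\le\varrho\le\varrho_{m-1}$. Since $\psi(m)\le(m+1)\mu$, the ratio is at most
\[ \frac m{m-1}+\frac{(m+1)(\varrho-1)}{3(m-1)}\le\frac32+\frac23(\varrho-1)\le\varrho . \]

Let $i=m\in\{3,4\}$. Replace $\psi(1),\dots,\psi(m-1)$ by $\psi(m)/4$, and call the result $\tilde\psi$. It lies in $\Phi(a)$, because $\Lambda m/(m-1)\ge4$. We have $(\psi X_m)(m)\ge(\tilde\psi K)(m)$ and $(\psi X_m)(m+1)=(\tilde\psi K)(m+1)$, so the bound for $K$ applies.

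Finally let $i=1$ and $m=2$, so that $a<2$. The ratio is $(\psi(1)+\psi(2)+\psi(3))/(\frac12\psi(1)+\psi(2))$. Replace $\psi(3)$ by its upper bound $\psi(2)h(3)/h(2)$. The result decreases with $\psi(1)$, and $\psi(1)\ge\psi(2)h_+(1)/h(2)$. So the ratio is at most
\[ \frac{h_+(1)+h(2)+h(3)}{\frac12h_+(1)+h(2)} . \]
If $h(1)\le0$, this equals $(h_+K)(2)/(h_+K)(1)\le\varrho_1$. If $h(1)>0$, the numerator is $3H(2)$. The denominator is then at least $3H(1)$, because $h(0)+\frac12h(1)\le-s+\frac12(1-s)\Lambda\le0$ for $\Lambda\ge3$.
\end{proof}

Put $\sigma_p(v)=\sum_{i\le p}i\Lambda^{i-1}v(i)$, and write $v\succeq0$ if $\sigma_p(v)\ge0$ for all $p$. Equivalently, $\psi(v)\ge0$ for all $\psi\in\Phi(0)$. So $T_j$ preserves the order $\succeq$ whenever $M\le Ls$.

On $J_4$ and $J_5$ we need one more piece of notation. Let $z$ be the fixed point of $u\mapsto b_F+T_Fu$. Then $z=0$ on $J_4$, and $z=\frac9{211}e_1$ on $J_5$, since $b_9=\frac1{24}e_1$ and $T_9e_1=\frac5{216}e_1$. Put $r_0=\phi(\one+z)$.

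\begin{proposition}\label{prop:order}
Let $r\in J_1\cup\dots\cup J_5$, and on $J_4$ and $J_5$ assume that $r>r_0$. There are $\eps_1,\theta\in(0,1)$ with the following property. Let $y$ and $y'$ be states reached just after blocks $F$ and $G$ respectively, in two possibly different $\eps_1$-orbits at $r$. Let $w$ be a word of blocks, possibly empty, that follows $y$ in its orbit. Then
\begin{equation}\label{eq:order}
\phi T_w(y'-y)\ge\theta^{|w|+1}.
\end{equation}
\end{proposition}

\begin{proof}
Put $\psi=\phi T_w$. Each matrix involved is non-negative and has a positive entry in position $(1,1)$. So $\psi(1)$ is at least exponential in $|w|$, and it is enough to bound $\psi(y'-y)$ from below by a fixed positive multiple of $\psi(1)$. In the first three cases we will have $\psi\in\Phi(0)$, and it suffices to show that $y'-y\succeq\eta e_1$ for a fixed $\eta>0$.

\case{Case 1:} $r\in J_1$. Take $\Lambda=5$, so $s=24/31$. By Lemma \ref{lem:cone}, $T_0$, $T_1$ and $T_2$ preserve $\Phi(0)$ and $\succeq$. We have $T_1e_1\preceq e_1/6$, $T_0e_1=(11.75,4.5,1)/243\preceq0.543e_1$ and $b_0\succeq-0.102e_1$. By induction, all states satisfy $u\succeq-e_1/4$.

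Since $T_0=T_1A$, we can write $y'-y=T_1(\bar y'-A\bar y)$, where $\bar y$ and $\bar y'$ are the preceding states. Now $A\bar y\le A\one=\one-e_1/2$. Therefore $y'-y\succeq T_1e_1/4\succeq0.01e_1$.

\case{Case 2:} $r\in J_2$. Again take $\Lambda=5$. From \eqref{eq:data} we get $T_2e_1\preceq4.204e_1$ and
\[ T_1b_2\approx10^{-6}(754.3,\,463.1,\,196.25,\,37.94,\,1.117,\,-0.941). \]
The relevant partial sums are as follows.
\begin{center}
\begin{tabular}{|c|cccccc|}\hline
$p$ & 1 & 2 & 3 & 4 & 5 & $\ge6$\\ \hline
$\sigma_p(b_2-T_2e_1/45)$ & $-0.0073$ & 0.0300 & 0.1865 & 0.3594 & 0.0913 & 0.0701\\
$\sigma_p(T_1b_2)$ & 0.0008 & 0.0054 & 0.0201 & 0.0391 & 0.0426 & 0.0249\\ \hline
\end{tabular}
\end{center}
We claim that every $1$-state satisfies $-e_1/45\preceq u\preceq0.081e_1$. The lower bound is preserved by type $1$, because $\frac1{54}+\frac1{270}=\frac1{45}$, and by type $2$, because of the first row of the table. The upper bound is clearly preserved by $F$. After $G$ we have
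\[ \sigma_p(u)\le-\tfrac1{54}+\sigma_p(T_1b_2)+0.081\cdot\tfrac{4.204}6 . \]
This is less than $0.081$ for all $p$, and less than $0.064$ for $p\ge6$. The claim follows. After $F$ all the partial sums are negative, so the bound $0.064$ for $p\ge6$ holds for every $1$-state.

By \eqref{eq:fine}, a $1$-state also has $\|u-b_1\|\le0.00874$. Hence $\sigma_1(u)<-0.0097$ and $\sigma_2(u)<0.026$. Every $2$-state satisfies $u\succeq b_2-T_2e_1/45$. Comparing with the table, any $2$-state minus any $1$-state is $\succeq0.002e_1$. As $y'-y$ is the image of such a difference under $T_1$, we are done.

\case{Case 3:} $r\in J_3$. Take $\Lambda=3$, so $s=8/13$. By Lemma \ref{lem:cone}, $T_3$ and $T_1T_3$ preserve $\Phi(0)$, so $\psi\in\Phi(0)$. Put $|v|=\sum_i\omega(i)|v(i)|$, where $\omega(i)=i3^{i-1}$.

The truncations of $\omega$ lie in $\Phi(0)$, so $(\omega T_3)(i)/\omega(i)$ is non-increasing. The operator norm of $T_3$ for $|\cdot|$ is therefore $|T_3e_1|<0.462$. For $T_1$, let $(t_0,\dots,t_8)=(1,4,10,16,19,16,10,4,1)$. Then
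\[ (\omega T_1)(i)\le\frac1{81}\sum_lt_l\,(i+1-l)_+\,3^{i-l}\le\frac{i}{81}\sum_lt_l\,3^{i-l}<0.1613\,\omega(i), \]
because the excess at $l=0$ is outweighed by the deficit at $l=2$. Since $|b_3|<0.1018$, all states satisfy $|u|\le0.19$.

Consequently $1$-states satisfy $-0.05e_1\preceq u\preceq0.0122e_1$. As in Case 2, they also satisfy $u(1)<-0.0097$. The partial sums of $b_3$ are $0.0054$, $0.0389$, $0.0771$ and $0.0524$. By induction, every $3$-state satisfies $u\succeq b_3-0.05\,T_3e_1\succeq0$. In particular it has $\sigma_1(u)>0$ and $\sigma_p(u)>0.0157$ for $p\ge2$. Hence $y'-y\succeq0.003e_1$.

\case{Case 4:} $r\in J_4$ or $r\in J_5$. Now $L=M$ for the block $F$, so no single cone is preserved, and we let $\Lambda$ depend on $r$. Write $v=u-z$ and $\delta=b_G-z$. Thus
\[ \delta\approx(0.02284,\,0.01280,\,0.00334)\ \text{ on }J_4,\qquad\delta\approx(0.06265,\,0.03084,\,0.00154)\ \text{ on }J_5 . \]
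The block $F$ acts by $v\mapsto T_Fv$, and after $G$ we have $v\ge\delta$. For small $\eps_1$ the first block is $G$, so $v\ge0$ from then on.

The matrix $T_F$ is upper triangular. Indeed $T_4=S_3K^3$, while $T_9$ agrees with $S_4K^4$ except in its first row, which is $(1.875,5.5,10.75,16.25,19,16,10,4,1)/81$. One sees that $T_F\delta\le\delta/2$. So the numbers $r_0+\phi(T_F^l\delta)$, $l\ge0$, decrease strictly to $r_0$. Choose $\eps_1$ so that $[r-\eps_1,r+\eps_1]$ contains at most one of them, and let $k$ be the number of them that exceed $r+\eps_1$. Then every $G$ is followed by at least $k$ blocks $F$. Set
\[ (\Lambda,\gamma)=\left(6\cdot2^k,\ \tfrac1{10}2^{-k}\right)\text{ on }J_4,\qquad(\Lambda,\gamma)=\left(10\cdot2^k,\ \tfrac1{30}2^{-k}\right)\text{ on }J_5, \]
and let $\xi(i)=0.007\gamma^{i-3}$. As $(1+\gamma+\gamma^2)/3\le0.37$, we have $T_F\xi\le0.051\xi$.

We first show that $v\le\xi$ after every block. This is preserved by $F$, and it holds after the first block, where $v=\delta$. After a later $G$, it holds in coordinates $i\le3$ by \eqref{eq:fine}. For $i\ge4$, row $i$ of $T_G$ equals row $i$ of $S_MK^7$, and neither $b_G$ nor $z$ contributes. At least $k$ blocks $F$ have passed since the previous $G$, so
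\[ v(i)\le0.051^k\cdot0.37^7\,\gamma^{M-7}\,\xi(i)\le0.051^k\,8^k\,\xi(i)\le\xi(i). \]

Next suppose that $w$ has no more than $k+2$ consecutive letters $F$. We apply Lemma \ref{lem:cone} to $\psi=\phi T_w$, noting that $1-s<1/(\Lambda-1)$. Each $F$ adds $L_F(1-s)$ to the parameter $a$, where $L_F$ is $3$ on $J_4$ and $4$ on $J_5$. Each $G$ resets $a$ to zero, because $(L_F(k+2)+7)(1-s)\le7-M_G$. Also $L_F(k+2)(1-s)\le2$. Thus $\psi\in\Phi(2)$, and $\psi(i)\le(i-2)\Lambda^{i-3}\psi(3)$ for $i\ge3$. For any state $v$ reached after a block, it follows that
\[ \sum_{i\ge3}\psi(i)(T_Fv)(i)\le\frac{0.051\cdot0.007}{(1-\Lambda\gamma)^2}\,\psi(3)\le\delta(3)\psi(3). \]
Here the fraction is less than $0.0023$ on $J_4$ and less than $0.0009$ on $J_5$. For the first two coordinates we use $\|T_Fv\|\le\kappa_FR$, which is at most $0.0151$ on $J_4$ and $0.0222$ on $J_5$. Altogether,
\begin{equation}\label{eq:key}
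\psi(\delta-T_Fv)\ge0.007\,\psi(1).
\end{equation}

Take $w=F^{k+1}$ in \eqref{eq:key}. It shows that after $GF^{k+2}$ the test is at most $r_0+\phi(T_F^{k+1}\delta)<r-\eps_1$. So no $\eps_1$-orbit contains $F^{k+3}$, and \eqref{eq:key} applies to every word $w$ in the proposition. Since $y'-y\ge\delta-T_Fv$, where $v$ is the state preceding $y$, the proof is complete.
\end{proof}

A word in $F$ and $G$ is \emph{balanced} if the numbers of $G$'s in any two factors of equal length differ by at most one. We use three classical facts \cite[Chapter 2]{Lo}. In an infinite balanced word, $G$ has a frequency $\rho$, and each factor of length $\ell$ contains $\rho\ell$ letters $G$ up to an error of at most one. Such a word is ultimately periodic if and only if $\rho$ is rational. The number of balanced words of length $\ell$ is $O(\ell^3)$ \cite{Mi}.

\begin{proposition}\label{prop:stair}
On each interval $J_i$ the following hold.
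\par (i) The true sequence of blocks is balanced. Let $\rho(r)$ be its frequency of $G$.
\par (ii) For each $r$ there are $\nu,\eps_1>0$ with this property. If $\ell\le\nu\log(1/\eps)$ consecutive blocks of an $\eps_1$-orbit are chosen with thresholds within $\eps$ of $r$, then the number of $G$'s among them is within $2$ of $\rho(r)\ell$.
\par (iii) The function $\rho$ is continuous and non-decreasing, and it maps $J_i$ onto $[0,1]$.
\par (iv) The set $Z\cap J_i$ has Hausdorff dimension zero.
\end{proposition}

\begin{proof}
Assume first that Proposition \ref{prop:order} applies at $r$. Consider two strings of $\ell$ blocks in $\eps_1$-orbits, both chosen with thresholds within $\eps$ of $r$. Suppose the second has at least two more $G$'s than the first. Among the positions at which the strings differ, there are then two consecutive ones at which the second string has $G$. So for some word $w$, the first string contains $FwF$ and the second contains $GwG$. If $y$ and $y'$ are the states after the initial letters of these factors, then
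\[ \phi T_wy>r-\eps,\qquad\phi T_wy'\le r+\eps . \]
This contradicts \eqref{eq:order} when $2\eps\le\theta^{\ell}$. Taking $\eps=0$ gives (i), and comparing with a factor of the true orbit gives (ii).

Now let $r\le r_0$ on $J_4$ or $J_5$. If $r<r_0$ and $\eps_1$ is small, all blocks after the first are $F$. On $J_4$ this is because $v\ge0$. On $J_5$, a first block $G$ makes $v\ge0$ for ever. A first block $F$ forces $r<\phi(\one)+\eps_1<\phi(\one+b_9)-\eps_1$, and then only $F$ can occur. If $r=r_0$, then after $GF^l$ the test is at least $r_0+\phi(T_F^l\delta)$, and $\phi(T_F^l\delta)$ is at least exponential in $l$. So the true orbit is $GF^\infty$, and a string as in (ii) contains at most one $G$ if $\nu$ is small. Thus (i) and (ii) hold with $\rho=0$.

The true orbit at $r'$ is an $|r-r'|$-orbit at $r$. So (i) and (ii) give $|\rho(r)-\rho(r')|=O_r(1/\log(1/|r-r'|))$ for $r'$ near $r$, and $\rho$ is continuous. Suppose $r<r'<r+\eps_1$ and $\rho(r')<\rho(r)$. Then $\rho(r)>0$, so Proposition \ref{prop:order} applies at $r$. Comparing long factors, we find $FwF$ in the orbit at $r'$ and $GwG$ in the orbit at $r$. This gives $\phi T_wy>r'>r\ge\phi T_wy'$, contrary to \eqref{eq:order}. A continuous function with this local property is non-decreasing. Its values at the endpoints are $0$ and $1$, which proves (iii).

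For (iv), let $y_0$ be the state at which the first block starts, and fix $\ell$. Suppose $r$ is at distance more than $0.3^\ell$ from $\phi T_wy_0$ for every balanced word $w$ of length at most $\ell$. By Lemma \ref{lem:norm}, $|\phi T_w(y-y_0)|<\frac12\,0.3^\ell$ for every state $y$ when $|w|=\ell$. Let $\eps<\frac12\,0.3^\ell$. By induction, every $\eps$-orbit coincides with the true orbit. Indeed, the last $\ell$ blocks (or all the blocks so far, if there are fewer) form a balanced word, and this word determines the next block. So $r$ is stable. For each $\ell$, therefore, $Z\cap J_i$ is covered by $O(\ell^4)$ intervals of length $2\cdot0.3^\ell$.
\end{proof}

It remains to carry out Step 4.

\begin{proposition}\label{prop:rest}
Outside $J_1\cup\dots\cup J_5$, the true sequence $(L_k,M_k)$ is ultimately periodic, $c$ has the values given in Table \ref{tab:c}, and only countably many $r$ are unstable. If moreover $r\notin\{r_1,\dots,r_{10}\}$, then for some $\eps>0$ the partial sums of $L_k-2c(r)M_k$ are uniformly bounded over all $\eps$-orbits at $r$.
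\end{proposition}

\begin{proof}
In each case we describe the true orbit. For $r\notin\{r_1,\dots,r_{10}\}$ and small $\eps$, the same inequalities show that every $\eps$-orbit enters the same periodic pattern of pairs $(L,M)$ within a bounded number of rounds. Such an $r$ can be unstable only if it equals the value of a test before that pattern is entered, and there are countably many such values.

\case{Case 1:} \emph{Four simple intervals.} On $[1.188,1.19]$, types $1$ and $3$ alternate after the first round, by \eqref{eq:ab}, and $c=6/7$. On $[1.2,1.26]$, all rounds have type $3$ if $r<r_3=5/4$, and type $4$ otherwise. On $[1.49,1.55]$ only types $7$ and $8$ occur, and both have $(L,M)=(5,4)$.

For $r\ge1.8$, \eqref{eq:fine} and $u\ge0$ show that every state after the first round satisfies
\begin{equation}\label{eq:top}
1.858<\join_{AB}<1.886,\qquad\join_{AB^2C^2}<1.84,\qquad\join_{ABC^2}>1.889 .
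\end{equation}
So on $[1.85,1.887]$ all rounds after the first have type $11$ or $12$, and both have $(L,M)=(6,5)$.

\case{Case 2:} \emph{Six intervals with one jump each.} By \eqref{eq:ranges} and \eqref{eq:top}, on each interval in the next table only two types $F$ and $G$ occur. The type is $F$ when $\phi$ exceeds its threshold. The starting state is $y_0=\one$, except on $[11/6,1.85]$. There the first round has type $12$, because $\join_{AB}(\one)=11/6=r_8$, and we start from $y_0=\one+b_{12}$. Put $r^*=\sup_{k\ge0}\phi(T_G^ky_0)$.
\begin{center}\small
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{|c|c|c|c|l|c|}\hline
interval & $F$ & $G$ & $\phi$ & \multicolumn{1}{c|}{$r^*$} & $\phi(\one+b_F)>$\\ \hline\hline
$[1.3,1.4]$ & 5 & 6 & $\join_{A^2B^3}$ & $r_4\in(1.3453,1.3461)$ & 1.3465\\
$[1.4,1.49]$ & 6 & 7 & $\join_{A^2B^2}$ & $r_5\in(1.4679,1.4689)$ & 1.4711\\
$[1.55,1.7]$ & 8 & 9 & $\join_{AB^2}$ & $r_6\in(1.5632,1.5645)$ & 1.5691\\
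$[1.8,11/6)$ & 10 & 11 & $\join_{AB^2C^2}$ & $r_7\in(1.8258,1.8272)$ & 1.8363\\
$[11/6,1.85]$ & 10 & 11 & $\join_{AB^2C^2}$ & $r_9\in(1.8360,1.8361)$ & 1.8363\\
$[1.887,2)$ & 12 & 13 & $\join_{ABC^2}$ & $r_{10}\in(1.8896,1.8908)$ & 1.9018\\ \hline
\end{tabular}
\end{center}
When $y_0=\one$, the bounds on $r^*$ come from
\[ 0\le r^*-\phi(\one+b_G)\le\|\phi\|\,\|T_Gb_G\|/(1-\kappa_G). \]
In the first row we use $T_6b_6\approx10^{-6}(1722,621,122,14)$, which has norm less than $0.0036$. In the others we use $\|T_Gb_G\|\le\kappa_G\|b_G\|$. In the fifth row the supremum is attained at $k=0$, since \eqref{eq:fine} gives $\phi<1.829$ on $11$-states.

If $r\ge r^*$, all the rounds have type $G$. If $r<r^*$, a round of type $F$ occurs. Since $u\ge0$, every $F$-state has $\phi\ge\phi(\one+b_F)>r^*$. So all later rounds have type $F$.

\case{Case 3:} $1.18675\le r\le1.188$. By \eqref{eq:ab}, the first round has type $1$, and it is followed by blocks $F=\langle2,1\rangle$ and $G=\langle3,1\rangle$. The block is $F$ when $\beta$ exceeds its threshold. Let $\val(w)$ be the value of $\beta$ after the blocks $w$. Then $\val(w)=\beta(\one+b_1)+\chi(q)$, where $q$ is the state, in the $u$-coordinates, in the middle of the last block. The estimates leading to \eqref{eq:ab} give $\val(w)>1.18714$ for non-empty $w$. So if $r\le1.1871$, all blocks after the first are $F$, and $c=13/14$.

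Assume $r\ge1.1871$. The first block is $G$, with middle state $q_0=b_3+T_3b_1$. In the rest of this case, vectors and their norms are given in units of $10^{-6}$. Put
\begin{gather*}
p=(-17650,430,140,20),\\
q_2=(-7049,3852,2139,363,-81),\qquad q_3=(4895,5325,1335,-243,-1).
\end{gather*}
Formula \eqref{eq:X} gives
\begin{align*}
q_0&\approx(4806.5,\,5278.1,\,1314.8,\,-249.8,\,-2.8),\\
T_2p&\approx(-559.62,\,-294.28,\,-115.19,\,-31.86,\,-5.11,\,-0.222,\,0.132,\,0.016,\,0.001),\\
T_3p&\approx(-551.87,\,-251.05,\,-79.91,\,-14.62,\,-1.06,\,0.346,\,0.046,\,0.003),\\
T_1q_2&\approx(662.6,\,420.0,\,182.0,\,34.33,\,0.48,\,-1),\\
T_1q_3&\approx(1075.4,\,440.0,\,101.5,\,4.36,\,-3.05,\,-0.01).
\end{align*}
Hence $\|q_0-q_3\|<350$, and for $j=2,3$ we have $\|b_j+T_jp-q_j\|<35$ and $\|b_1+T_1q_j-p\|<560$. By Lemma \ref{lem:norm} and induction, every state at the end of a block is within $650$ of $p$. Every middle $j$-state after $q_0$ is within $200$ of $q_j$.

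Let $\chi_j=\chi T_jT_1$. If the last block starts with type $j$, then $\val(w)$ equals a constant depending only on $j$, plus $\chi_j(q')$. Here $q'$ is the middle state of the preceding block, and $q'=0$ if there is none. From \eqref{eq:row},
\begin{align*}
\chi_2&\approx10^{-4}(1.2456,\,5.4941,\,16.3888,\,39.726,\,82.94,\dots),\\
\chi_3&\approx10^{-4}(0.9596,\,4.3481,\,13.4179,\,33.754,\,73.18,\dots),
\end{align*}
and $\|\chi_j\|\le0.0156\,\kappa_j\kappa_1$. With \eqref{eq:chi} we obtain the following values, again in units of $10^{-6}$.
\begin{center}
\begin{tabular}{|c|c|c|c|}\hline
 & within $200$ of $q_2$ & within $200$ of $q_3$ & at $q_0$\\ \hline
$\chi$ & $213.2\pm3.2$ & $228.5\pm3.2$ & $224.3$\\
$\chi_2$ & $5.51\pm0.19$ & $4.75\pm0.19$ & $4.64$\\
$\chi_3$ & $4.50\pm0.16$ & $3.75\pm0.16$ & $3.66$\\ \hline
\end{tabular}
\end{center}
Thus, with uniform margins and arbitrary earlier blocks on each side,
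\begin{gather*}
\val(\cdots F)<\val(\cdots G),\qquad\val(\cdots GF)<\val(\cdots FF),\\
\val(G),\ \val(\cdots GG)<\val(\cdots FG).
\end{gather*}
Define $r_1=\sup_{k\ge1}\val((GF)^k)$ and $r_2=\sup_{k\ge1}\val(G^k)$. The first row of the table gives $1.187270<r_1<1.187278$ and $1.187284<r_2<1.187293$. Fix a number $r'$ strictly between the range of $\val(\cdots F)$ and that of $\val(\cdots G)$.

If $r<r_1$, every $G$ is followed by $F$. At some point $FF$ occurs, and then $F$ repeats for ever, by the second inequality. So $c=13/14$. If $r_1\le r<r'$, the orbit is $(GF)^\infty$. If $r'\le r<r_2$, an $F$ occurs. Every $F$ is followed by $G$, and by the third inequality every $FG$ is followed by $F$. So $c=25/28$ on $[r_1,r_2)$. Finally, if $r\ge r_2$, the orbit is $G^\infty$ and $c=6/7$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Propositions \ref{prop:types} and \ref{prop:finite}, the finite system performs rounds of the fourteen types until fewer than $N_0$ agents remain. These freeze in $O(1)$ further steps \cite{BBCN}. Summing over the rounds of the finite system, we get
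\begin{equation}\label{eq:sum}
T(n,d)=\sum L+O(1),\qquad n=2\sum M+O(1),
\end{equation}
with absolute constants. Every type has $L\ge M$. Every type other than $2$ has $L\le2M$. A round of type $2$ is followed by one of type $1$, and the pair has $L=13$ and $M=7$ in total. This proves (i).

Propositions \ref{prop:stair} and \ref{prop:rest} show that the limit $c(r)$ exists and behaves as in Table \ref{tab:c}, and that $Z$ has dimension zero. On each $J_i$, the number $c$ is a non-constant M\"obius function of $\rho$ with rational coefficients. If $c$ is rational, then so is $\rho$, and the balanced sequence of blocks is ultimately periodic. Conversely, an ultimately periodic sequence $(L_k,M_k)$ has rational $c$. This proves (ii).

Let $r\notin Z$. By Proposition \ref{prop:finite}, the finite system follows the true sequence $(L_k,M_k)$ until $O_d(1)$ agents remain. The partial sums of $L_k-2c(r)M_k$ are bounded, because the sequence is ultimately periodic or comes from a balanced word. Now \eqref{eq:sum} gives (iv).

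For (iii), ignore the last $O_d(1)$ rounds, so that the others form an $\eps$-orbit with $\eps$ as small as we need. Outside the $J_i$, apply Proposition \ref{prop:rest}. On $J_i$, divide the blocks into strings, where a string that starts with $N$ agents has $\lfloor\nu'N\rfloor$ blocks and the last string may be shorter. If $\nu'>0$ is small, at least $N/2$ agents remain throughout the string, so its thresholds are within $C_12^{-N/4}$ of $r$. After decreasing $\nu'$ if necessary, Proposition \ref{prop:stair}(ii) applies to every string. Each string therefore contributes $O(1)$ to $\sum(L-2c(r)M)$. There are $O_d(\log n)$ strings, and \eqref{eq:sum} completes the proof.
\end{proof}

\section{The extent of the $5n/6$ law}\label{sect:sharp}

Let $\phi=\join_{A^3}$. Since $T_0\one\le\one$, the numbers $\phi(T_0^k\one)$ decrease to a limit $r_*$. The spacing $d^\infty=1/r_*\approx0.9218$ appears in \cite[Section 3]{HW}. It is exactly where the law $5n/6+O(1)$ ends, and it shows that the error term in Theorem \ref{thm:main}(iii) is best possible.

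\begin{theorem}\label{thm:sharp}
If $d^\infty<d\le1$, then $T(n,d)=5n/6+O_d(1)$. If $1/1.15\le d<d^\infty$, then $\lim_nT(n,d)/n<5/6$. At the critical spacing,
\[ T(n,d^\infty)=\tfrac56n-\Theta(\log n). \]
\end{theorem}

\begin{proof}
Throughout, $r\in J_1$, so only types $0$ and $1$ occur. If $r<r_*$ and $\eps$ is small, every round of an $\eps$-orbit has type $0$, and the first claim follows. By Lemma \ref{lem:norm}, after $\ell$ consecutive rounds of type $0$ we have
\begin{equation}\label{eq:run}
\phi(y)\le\phi(T_0^\ell\one)\le r_*+0.3^\ell .
\end{equation}
So for $r>r_*$ the runs of type $0$ have bounded length, and $c(r)<5/6$.

Let $r=r_*$. The true orbit has only type $0$, so $c=5/6$. In the finite system, $5n/6-T(n,d)$ is the number of rounds of type $1$, up to $O(1)$. By Theorem \ref{thm:main}(iii), this number is $O(\log n)$.

For the lower bound, let $\hat y$ be the gaps of the finite system, and let $y$ be those of a semi-infinite system that is made to perform the same rounds. We consider both at every time step, while the number $N$ of remaining agents is large. Apart from the last gap, every gap of the finite system that survives a step obeys the same non-negative linear rule in both systems. After a step $A$, the last gap of $\hat y$ is at most $1/2$, whereas the corresponding gap of $y$ exceeds $0.9$. So $y-\hat y\ge0$ at all times, and after the first step of each round this difference is at least $0.4$ at the last gap.

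The discrepancy moves one place to the left per step at the cost of a factor $3$. Taking the shift $S_3$ into account, its index falls by at least $7$ in each later round, while $N$ falls by $6$. Once the index is at most $8$, the discrepancy can be brought to the first gap and kept there at the cost of a factor $3^5$ per round. This is because the first eight entries in the first rows of $T_0$ and $T_1$ are at least $3^{-5}$.

Consider a round that starts with $N\le n/37$ agents, where $N$ exceeds a suitable constant. Following the discrepancy created $N$ rounds earlier, when there were $7N$ agents, we find that $y(1)-\hat y(1)\ge0.4\cdot3^{-5N}$. If the preceding $6N$ rounds all had type $0$, then \eqref{eq:run} gives
\[ \phi(\hat y)\le r_*+0.3^{6N}-0.08\cdot3^{-5N}<r_*, \]
and the present round has type $1$. So some round of type $1$ starts with between $N$ and $37N$ agents. There are $\Omega(\log n)$ disjoint ranges of this kind.
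\end{proof}

\begin{rem}
Our analysis corrects three statements made without a full proof in \cite[Section 3]{HW}. The list of twelve initial patterns given there omits types $12$ and $13$, which occur for $d\le6/11$. For $d$ slightly below $d^\infty$, the system does not settle into type $1$: by continuity $2/3<c<5/6$, so both types recur. At $d=864/1027$, the first round is followed by alternating types $1$ and $3$, rather than by type $3$ alone.
\end{rem}

Two problems remain. At a jump of $c$, the small influence of one end on the other may be enough to switch a finite system from one periodic pattern to another, and our estimates do not say when this happens.

\begin{question}
Does $T(n,1/r_i)/n$ converge for each $i=1,\dots,10$?
\end{question}

For $d\le1/2$ the initial graph is no longer a path, and Lemma \ref{lem:graph} does not apply. The conjectured bound $n+O(1)$ remains open there.

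\begin{question}
Does $T(n,d)/n$ converge for almost every $d\in(0,\frac12]$? Are there arbitrarily small $d$ for which the evolution of $\mathcal E_{\infty,d}$ is not ultimately periodic?
\end{question}

\begin{thebibliography}{BBCN}

\bibitem[BBCN]{BBCN} A. Bhattacharyya, M. Braverman, B. Chazelle and H. L. Nguyen, \emph{On the convergence of the Hegselmann-Krause system}, Proceedings of the 4th Innovations in Theoretical Computer Science conference (2013); arXiv:1211.1909.

\bibitem[Bu]{Bu} Y. Bugeaud, \emph{Dynamique de certaines applications contractantes, lin\'eaires par morceaux, sur $[0,1)$}, C. R. Acad. Sci. Paris S\'er. I Math. \textbf{317} (1993), 575--578.

\bibitem[DEJK]{DEJK} M. Danielsson, J. Ekstr\"om, J. Johansson and G. Karlsson, \emph{The Hegselmann-Krause model of opinion dynamics in one and two dimensions: phase transitions, periodicity and other phenomena}, Bachelor's thesis, Chalmers University of Technology, 2015.

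\bibitem[HK]{HK} R. Hegselmann and U. Krause, \emph{Opinion dynamics and bounded confidence: models, analysis and simulation}, J. Artif. Soc. Soc. Simul. \textbf{5} (2002), no. 3.

\bibitem[HW]{HW} P. Hegarty and E. Wedin, \emph{The Hegselmann-Krause dynamics for equally spaced agents}, J. Difference Equ. Appl. \textbf{22} (2016), no. 11, 1621--1645; arXiv:1406.0819.

\bibitem[J\"O]{JO} S. Janson and A. \"Oberg, \emph{A piecewise contractive dynamical system and election methods}, arXiv:1709.06398.

\bibitem[Ku]{Ku} S. Kurz, \emph{Equivalent bounded confidence processes}, arXiv:2512.18016.

\bibitem[LN]{LN} M. Laurent and A. Nogueira, \emph{Rotation number of contracted rotations}, J. Mod. Dyn. \textbf{12} (2018); arXiv:1704.05130.

\bibitem[Lo]{Lo} M. Lothaire, \emph{Algebraic Combinatorics on Words}, Cambridge University Press, 2002.

\bibitem[Mi]{Mi} F. Mignosi, \emph{On the number of factors of Sturmian words}, Theoret. Comput. Sci. \textbf{82} (1991), 71--84.

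\bibitem[W]{W} E. Wedin, \emph{A rigorous formulation of and partial results on Lorenz's ``consensus strikes back'' phenomenon for the Hegselmann-Krause model}, arXiv:2107.12906.

\bibitem[WH]{WH} E. Wedin and P. Hegarty, \emph{A quadratic lower bound for the convergence rate in the one-dimensional Hegselmann-Krause bounded confidence dynamics}, Discrete Comput. Geom. \textbf{53} (2015), no. 2, 478--486.

\bibitem[YG]{YG} Q. Ye and A. Goel, \emph{A Hegselmann-Krause chain with cubic freezing time}, arXiv:2612.23998.

\end{thebibliography}

\end{document}
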